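# Sharp Sample Bounds for Sublinear Time k-Median Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Mishra, Oblinger and Pitt turn any α-approximation algorithm for metric k-median into a sampling algorithm of average cost $2\alpha\,\mathrm{Opt}+\epsilon$. This paper determines how many points that guarantee requires in a space of diameter $M$, for $k\ge2$.

(1) For every fixed $\alpha>1$, a factor strictly smaller than $2\alpha$ is obtained with probability $1-\delta$ from $O(\frac M\epsilon(k+\ln\frac1\delta))$ points. This sample size is optimal up to a constant.

(2) For $\alpha=1$, where the factor 2 cannot be lowered, the number of points needed at constant confidence is $\min\{k(M/\epsilon)^2,(kM/\epsilon)^{3/2}\}$, up to a factor $O(\ln\frac M\epsilon)$.

## 1 Introduction

A dataset that is too large to read can still be clustered: one draws a sample, chooses centers for the sample, and uses them for everything else. The method is judged by the size of the sample and by the quality that is lost. We improve the known bounds on both, and show that the sample sizes leave almost no room for further improvement.

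**k-median clustering.** Let $(X,d)$ be a metric space with $n$ points and diameter at most $M$. The cost of a set of centers is the average distance from a point to its nearest center, and Opt is the least cost of $k$ centers. Mishra, Oblinger and Pitt [MOP01, Theorem 3.1] run an α-approximation algorithm on $O((\frac{\alpha M}{\epsilon})^2(k\ln n+\ln\frac1\delta))$ random points. With probability $1-\delta$ the result costs at most $2\alpha\,\mathrm{Opt}+\epsilon$.

Our algorithms also call the given algorithm once, but do some further work on the sample. For constant α and δ, and $k\ge2$, the results compare as follows.

| | Factor | Sample size |
|---|---|---|
| [MOP01] | $2\alpha$ | $O(k(M/\epsilon)^2\ln n)$ |
| Method of [Ben07, CS07] | $2\alpha$ | $\tilde O(k(M/\epsilon)^2)$ |
| [CS07], constant $\beta>0$ | $2\alpha+\beta$ | $\tilde O(kM/\epsilon)$ |
| Theorem 3.1, $\alpha>1$ | $2\alpha-c_\alpha$, with $c_\alpha>0$ | $O(kM/\epsilon)$ |
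| Theorem 3.2, $\alpha\ge1$ | $2\alpha$ | $O(\min\{k(M/\epsilon)^2,(kM/\epsilon)^{3/2}\}\ln\frac M\epsilon)$ |
| Theorem 4.1 | $2$ | $\Omega(\min\{k(M/\epsilon)^2,(kM/\epsilon)^{3/2}\})$ |
| Folklore (Section 4) | any | $\Omega(kM/\epsilon)$ |

There are two limitations. First, the gain $c_\alpha$ is small, namely $2^{-O(1/(\alpha-1))}$ as $\alpha\to1$, and the constant in the sample size of Theorem 3.1 is correspondingly large. Theorem 3.2 has no such constant. Second, for $\alpha=1$ a logarithmic gap remains.

**Related Work.** Czumaj and Sohler [CS07] and Ben-David [Ben07] removed the dependence on $n$ by counting subsets of the sample instead of subsets of $X$. We count in the same way. Under a balance assumption on the clusters, sampling also gives purely multiplicative guarantees [MOP04, HJL23]. Dimension-free Euclidean bounds appear in [BLST23]. We assume neither balance nor geometry.

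The factor α available in polynomial time has fallen to $2+\epsilon$ [CGL+25] and, in a recent preprint, to $1+2/e+\epsilon$ [Ope26]. Our reductions apply to any such algorithm and rely on none.

Chakrabarty, Negahbani and Sarkar [CNS22] ask whether the factor lost in moving centers onto the points being clustered must multiply α. They avoid the full loss for several objectives, but not for k-median. Section 3.2 adopts their round-or-cut framework and the greedy filtering of [CGK16].

Section 3.3 borrows the mutual reachability distance of density-based clustering [CMS13], and the idea of accounting for wasted picks from analyses of k-means++ [AV07]. The lower bound perturbs the masses of paired groups, as in [BLL98].

## 2 Preliminaries

In all proofs we scale so that $M=1$, and we assume $\epsilon,\delta\le1/2$. Repeated points are allowed and count as separate items at distance zero. For $C\subseteq X$ let $f_C(x)=\min_{c\in C}d(x,c)$. We put $f_\emptyset=1$, so an empty output can be replaced by any single point. Write $z^+=\max\{z,0\}$ and $z^-=\max\{-z,0\}$.

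The sample $S$ consists of $m$ independent uniform points of $X$. Averages over $X$ and $S$ are denoted $E_X$ and $E_S$. A *solution* is a nonempty set of at most $k$ sample points. We are given an algorithm $\mathcal A$ which, on any $m$-point metric, runs in time $T(m)$ and returns at most $k$ of those points, with cost within a factor α of the best such choice.

The following notation is used only in the analysis. Fix an optimum set $O$ of centers for $X$ and put $r=f_O$, so that $E_X(r)=\mathrm{Opt}$. Split $S$ into at most $k$ nonempty *clusters* according to the nearest center of $O$. Then

$$d(u,v)\le r(u)+r(v)\quad\text{for $u,v$ in the same cluster.}\tag{1}$$

Order each cluster by increasing $r$ and call its first point the *leader*. Let $\rho(v)$ be the value of $r$ at the leader of $v$'s cluster, and let $\xi(v)=r(v)-\rho(v)\ge0$. Put $R=E_S(r)$ and $\bar\xi=E_S(\xi)$. By (1), the leaders form a solution of sample cost at most $2R-\bar\xi$. Hence the output $C$ of $\mathcal A$ on $(S,d)$ satisfies

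$$E_S(f_C)\le\alpha(2R-\bar\xi).\tag{2}$$

## 3 Clustering from Smaller Samples

We first relate true cost to sample cost. We then show that a factor below $2\alpha$ is possible when $\alpha>1$. The section ends with an algorithm that also covers $\alpha=1$.

### 3.1 From Sample Cost to True Cost

A direct union bound over solutions costs a factor $\ln(m/k)$. We avoid it by treating each distance threshold separately. At a given threshold, centers close to $O$ can be moved onto $O$, and few other centers are available.

**Lemma 3.1.** *Let $0<\lambda\le1/10$. With probability at least $1-\delta$, we have $R\le(1+\lambda)\mathrm{Opt}+\frac{\ln(2/\delta)}{\lambda m}$, and every solution $C$ satisfies*

$$E_X(f_C)\le(1+4\lambda)E_S(f_C)+2\lambda\,\mathrm{Opt}+O\Big(\frac{k\ln(1/\lambda)+\ln(1/\delta)}{\lambda m}\Big).$$

*Proof.* Since $0\le r\le1$, we have $\mathbb E\,e^{\lambda mR}\le e^{\lambda(1+\lambda)m\mathrm{Opt}}$. By Markov's inequality the first claim fails with probability at most $\delta/2$.

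For $t\in(0,1]$, call a nonempty set $B$ *$t$-admissible* if it consists of a subset of $O$ and at most $k$ sample points, each with $r>\lambda t$. Let $p_t(B)$ and $\hat p_t(B)$ be the fractions of $X$ and of $S$ on which $f_B>t$. Define

$$Z_t=\max_{B\ t\text{-admissible}}\lambda m\big((1-\lambda)p_t(B)-\hat p_t(B)\big).$$

Fix the subset of $O$ and a set of $i\le k$ sample positions. The points in these positions all have $r>\lambda t$ with probability at most $(\mathrm{Opt}/(\lambda t))^i$. Condition on these points. The other $m-i$ points remain independent, and a Bernoulli variable $Y$ of mean $p$ satisfies $\mathbb E\,e^{-\lambda Y}\le e^{-\lambda(1-\lambda)p}$. So the exponential of the expression being maximized has conditional mean at most $e^{\lambda k}\le2^k$. Summing over all choices,

$$\mathbb E\,e^{Z_t}\le4^k\sum_{i=0}^k\frac1{i!}\Big(\frac{m\,\mathrm{Opt}}{\lambda t}\Big)^i\le\Big(\frac4{\lambda^3t}\Big)^ke^{\lambda^2m\mathrm{Opt}}=:N_t.$$

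Jensen's inequality gives $\mathbb E\exp\int_0^1(Z_t-\ln N_t)\,dt\le1$. Thus, with probability at least $1-\delta/2$,

$$\int_0^1Z_t\,dt\le\lambda^2m\,\mathrm{Opt}+k\ln\frac{4e}{\lambda^3}+\ln\frac2\delta.$$

Given $C$ and $t$, move each center having $r\le\lambda t$ to its nearest point of $O$. The resulting set $B$ is $t$-admissible and $|f_B-f_C|\le\lambda t$. Therefore

$$(1-\lambda)\Pr_X[f_C>(1+\lambda)t]\le\Pr_S[f_C>(1-\lambda)t]+\frac{Z_t}{\lambda m}.$$

Integrating over $t$ gives

$$\frac{1-\lambda}{1+\lambda}E_X(f_C)\le\frac{E_S(f_C)}{1-\lambda}+\frac1{\lambda m}\int_0^1Z_t\,dt.$$

The lemma follows since $(1+\lambda)/(1-\lambda)^2\le1+4\lambda$. □

Taking $\lambda=\beta/(10\kappa)$ gives the form that we use.

**Corollary 3.1.** *Let $\kappa\ge1$ and $0<\beta\le\kappa$. A sample of size $m=O\big(\frac{\kappa^2}{\beta\epsilon}(k\ln\frac{2\kappa}\beta+\ln\frac1\delta)\big)$ has the following property with probability at least $1-\delta$. Every solution with $E_S(f_C)\le\kappa R+1/m$ satisfies $E_X(f_C)\le(\kappa+\beta)\mathrm{Opt}+\epsilon$.*

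### 3.2 Clustering with a Factor below 2α

By (2), algorithm $\mathcal A$ already beats $2\alpha R$ unless $\bar\xi$ is small. When $\bar\xi$ is small, the points of each cluster are at about the same distance from its center. We show that a linear program then finds a solution of cost about $2R$.

Fix an integer $q\ge2$ and a *shift* $i\in\{0,\dots,q-1\}$. Let $b_0=0$ and $b_j=2^{i+q(j-1)}/m$ for $j\ge1$. The interval $(b_j,b_{j+1}]$ is *band* $j$. For $t$ in band $j$, put $b(t)=b_j$ and $\phi(t)=t+6b_j$. The function $\phi$ is increasing.

A *demand* is a pair $(v,t)$ with $v\in S$ and $t\in\{1/m,2/m,\dots,1\}$. It belongs to the band containing $t$. Two distinct demands $(u,t)$ and $(v,t')$ with $t\ge t'$ *conflict* if

$$d(u,v)\le\max\{t',b(t)\}.$$

Let $P$ be the polytope of vectors $y$, with one coordinate in $[0,1]$ per demand, such that $\sum_{a\in I}y_a\le k$ for every conflict-free set $I$ of demands. The objective is

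$$\mathrm{val}(y)=\frac1m\sum_{v\in S}\Big(\phi(1)-\sum_{t<1}\big(\phi(t+\tfrac1m)-\phi(t)\big)y_{v,t}\Big).$$

Put $K=(q+1)2^{q+4}$.

**Lemma 3.2.** *For some shift there is a $y\in P$ with $\mathrm{val}(y)\le(2+\frac{40}q)R+K\bar\xi+\frac K{2m}$.*

*Proof.* Call $v$ *inner* if $r(v)\le(1+1/q)\rho(v)$, and *outer* otherwise. Assign each point a radius $t_v$:

- For inner $v$, let $t_v$ be the least positive multiple of $1/m$ that is at least $2(1+1/q)\rho(v)$.
- For outer $v$, let $t_v=b_j+1/m$, where $j\ge1$ is least with $b_j\ge2r(v)$. Then $b(t_v)=b_j$.

Set $y_{v,t}=1$ if $t\ge t_v$, and $y_{v,t}=0$ otherwise.

Consider distinct demands $(u,t)$ and $(v,t')$ of value 1, with $t\ge t'$ and $u,v$ in the same cluster. Let $w$ be whichever of $u,v$ has larger $r$, so that $d(u,v)\le2r(w)$. If $w$ is outer, then $2r(w)\le b(t_w)\le b(t)$. If $w$ is inner, then both points are inner and $2r(w)\le t_v\le t'$. In either case the demands conflict. A conflict-free set thus has at most one demand of value 1 per cluster, and $y\in P$.

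The term of $v$ in the objective is $\phi(\min\{t_v,1\})\le\phi(t_v)$. For outer $v$ we have $b(t_v)\le2^q(2r(v)+1/m)$ and $r(v)\le(q+1)\xi(v)$. Hence, for every shift,

$$\phi(t_v)\le8b(t_v)\le K\xi(v)+K/(2m).$$

For inner $v$, the radius $t_v$ does not depend on the shift. As the shift varies, the nonzero values of $b(t_v)$ are distinct numbers of the form $2^a/m$ below $t_v$, so they sum to at most $2t_v$. The average of $\phi(t_v)$ over shifts is therefore at most

$$(1+12/q)\,t_v\le(2+40/q)\,r(v)+7/m.$$

Average over $v$ and choose the best shift. □

**Lemma 3.3.** *Given any rational $y$ with coordinates in $[0,1]$, we can find in polynomial time either a violated constraint of $P$ or a solution $C$ with $E_S(f_C)\le\mathrm{val}(y)$.*

*Proof.* We filter the demands, arrange the survivors in a forest, and round along the forest.

*Filtering.* In each band $j$, scan the demands in order of non-increasing $y$. Keep $(v,t)$ unless a demand already kept from this band has its point within distance $t+4b_j$ of $v$. Two properties follow.

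(a) Kept demands of band $j$ do not conflict with each other, and their points are more than $4b_j$ apart.

(b) For every demand $(v,t)$ of band $j$, there is a kept demand $a$ of that band with $y_a\ge y_{v,t}$ whose point is within $t+4b_j$ of $v$.

*The forest.* Process the bands in increasing order. Each kept demand $a$ of band $j$ becomes a new root. Every tree built from lower bands that contains a demand in conflict with $a$ is attached below $a$.

We claim that no tree is attached twice, and that all points in the subtree of $a$ lie within $2b_j$ of the point of $a$. This is trivial for $j=0$. For $j\ge1$, each earlier tree has diameter at most $4b_{j-1}\le b_j$ by induction. A conflict between $a$ and a demand of a lower band means that their points are within $b_j$. This gives the bound $2b_j$, and (a) then shows that no tree is claimed by two roots.

By construction, two kept demands conflict only if one is an ancestor of the other. Define

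$$W_a=\max\Big\{y_a,\sum_{a'\text{ child of }a}W_{a'}\Big\},$$

and let $W$ be the sum of $W_a$ over the roots. Unfolding the maxima gives a set of demands, none an ancestor of another, whose total $y$-value is $W$. This set is conflict-free. If $W>k$, it gives a violated constraint.

*Rounding.* Suppose $W\le k$. Give each kept demand $a$ a half-open interval of length $W_a$ in $[0,k)$. Roots get disjoint intervals, and children get disjoint subintervals of their parent's interval. Choose $z$ uniformly in $[0,1)$. For each of $z,z+1,\dots,z+k-1$ that lies in some interval, add to $C$ the point of the deepest demand whose interval contains it. Then $|C|\le k$.

The interval of $a$ is hit with probability $\min\{1,W_a\}\ge y_a$, and in that event $C$ contains a point from the subtree of $a$. By (b) and the claim,

$$\Pr[f_C(v)\le\phi(t)]\ge y_{v,t}\quad\text{for every demand }(v,t).$$

Moreover, since $f_C(v)\le\phi(1)$,

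$$f_C(v)\le\phi(1)-\sum_{t<1}\big(\phi(t+\tfrac1m)-\phi(t)\big)\mathbf 1[f_C(v)\le\phi(t)].$$

So the expected sample cost is at most $\mathrm{val}(y)$. The set $C$ changes only when $z$ crosses the fractional part of an endpoint, so we can try all outcomes and keep the best. □

**Lemma 3.4.** *In time $q\cdot\mathrm{poly}(m)$ we can find a solution with*

$$E_S(f_C)\le(2+40/q)R+K(\bar\xi+1/m).$$

*Proof.* For each shift and each multiple $Z$ of $1/m$ in $[0,7]$, run the ellipsoid method on $P\cap\{\mathrm{val}\le Z\}$. At each query point, check the coordinate bounds and the objective, and then apply Lemma 3.3. Stop the run if the lemma returns a solution, which then has cost at most $Z$.

If a violated constraint is always returned, the method certifies in polynomially many steps that the polytope is empty [GLS88]. Every run on a nonempty polytope therefore produces a solution. Since $\mathrm{val}\le\phi(1)\le7$, Lemma 3.2 shows that the best solution found satisfies the bound. □

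These lemmas combine to give our first result.

**Theorem 3.1.** *For every $\alpha>1$ there is a constant $c_\alpha>0$ with the following property. From a sample of size*

$$m=O_\alpha\Big(\frac M\epsilon\Big(k+\ln\frac1\delta\Big)\Big)$$

*we can compute, in time $T(m)+O_\alpha(\mathrm{poly}(m))$, a set $C$ of at most $k$ centers such that with probability at least $1-\delta$,*

$$E_X(f_C)\le(2\alpha-c_\alpha)\mathrm{Opt}+\epsilon.$$

*Proof.* Take $q=\max\{2,\lceil40/(\alpha-1)\rceil\}$, so that $2+40/q\le\alpha+1$. Let $c_\alpha=\frac{\alpha-1}{2(K+1)}$. Run both $\mathcal A$ and the algorithm of Lemma 3.4 on $S$, and output the solution with smaller sample cost. By (2),

$$E_S(f_C)\le\frac{K\alpha(2R-\bar\xi)+(\alpha+1)R+K(\bar\xi+1/m)}{K+1}\le(2\alpha-2c_\alpha)R+\frac1m.$$

Apply Corollary 3.1 with $\kappa=2\alpha-2c_\alpha$ and $\beta=c_\alpha$. □

### 3.3 Clustering with a Factor of Exactly 2α

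When $\alpha=1$ there is no multiplicative gain with which to pay for sampling error. The next lemma, a relative deviation bound in the style of [Hau92], shows that it is enough to pay for those sample points that are served better than the guarantee requires.

**Lemma 3.5.** *Let $0<\lambda\le1/2$, $m\ge2k$, and $L=k\ln(em/k)+\ln(2/\delta)$. Put $g_C=f_C-2\alpha r$. With probability at least $1-\delta/2$, every solution satisfies*

$$E_X(g_C)\le4\big(E_S(g_C+\lambda g_C^-)\big)^++\frac{16\alpha L}{\lambda m}.$$

*Proof.* Let $\psi(z)=z+\lambda z^-$, $a=\lambda/2$, and $b=a/(1-a)\le2a$. Then $e^{-b\psi(z)}\le1-az$ on $[-1,1]$. For $z\ge0$ this follows from $\ln(1-az)\ge-az/(1-a)$. For $z<0$ it follows from $\ln(1+a|z|)\ge a|z|/(1+a)\ge b(1-\lambda)|z|$.

Fix $i\le k$ sample positions and condition on the points $C$ occupying them. Let $z=g_C/(2\alpha)$, which takes values in $[-1,1]$. Then $E_X(e^{-b\psi(z)})\le e^{-aE_X(z)}$. Apply Markov's inequality to the product over the other $m-i$ points. Except with probability $e^{-L}$,

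$$a(m-i)E_X(z)\le b\sum_{v\in S\setminus C}\psi(z(v))+L\le2a\big(m(E_S\psi(z))^++k\big)+L.$$

Divide by $a(m-i)\ge am/2$, use $k\le L$, and multiply by $2\alpha$. A union bound over the at most $(em/k)^k$ sets of positions finishes the proof. □

The algorithm does not know $r$, so it cannot compute the penalty $\lambda g_C^-$. It uses a nearest neighbor radius in place of $2r$. Let $h_j(v)$ be the $j$-th smallest of the $m$ distances $d(v,u)$, $u\in S$, and let $h_{m+1}=1$. If $v$ is not among the first $j-1$ points of its cluster, then (1) gives

$$h_j(w)\le r(w)+r(v)\quad\text{for all $w$ in that cluster.}\tag{3}$$

From now on assume $1/m\le\lambda\le1/7$. Put $\ell=\lceil6\lambda m\rceil$ and $h=h_\ell$. For distinct sample items define

$$d'(u,v)=(1-\lambda)\,d(u,v)+\lambda\max\{d(u,v),h(u),h(v)\},$$

and let $d'(v,v)=0$. Both terms obey the triangle inequality, and $d\le d'\le d+\lambda$. Let $f'_C$ denote distance to $C$ under $d'$. Define the *slack*

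$$s=2R+6k\lambda^2-\min_{C\text{ a solution}}E_S(f'_C).$$

Large slack means that $\mathcal A$ does better than expected on $(S,d')$. Small slack forces the neighbor radii to be not much less than $2r$ on average.

**Lemma 3.6.** *We have $0\le\bar\xi\le2s$. Moreover, $E_S\big((2r-h_j-\lambda)^+\big)\le3sm/j$ for $1\le j\le m$.*

*Proof.* Let $\chi$ indicate the first $\ell-1$ points of each cluster, so that $E_S(\chi)\le6k\lambda$. Let $v,w$ lie in the same cluster. By (1), $d(v,w)\le2r(v)-\xi(v)+\xi(w)$. By (3), the maximum in the definition of $d'(v,w)$ is at most $2r(v)+\xi(w)+\chi(v)$. Thus

$$d'(v,w)\le2r(v)-(1-\lambda)\xi(v)+\xi(w)+\lambda\chi(v).\tag{4}$$

Using the leaders as centers gives $s\ge(1-\lambda)\bar\xi$, which proves the first claim.

For $w\in S$, let $C_w$ be the set of leaders with the leader of $w$'s cluster replaced by $w$. By (4), every $v\in S$ satisfies

$$f'_{C_w}(v)\le\min\{2r(v),d'(v,w)\}+\xi(w)+\lambda\chi(v).$$

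Averaging over both $v$ and $w$ gives

$$\frac1{m^2}\sum_{v,w}\big(2r(v)-d'(v,w)\big)^+\le s+\bar\xi\le3s.$$

For each $v$, at least $j$ points $w$ have $d'(v,w)\le h_j(v)+\lambda$. The second claim follows. □

Small slack also allows a good solution to be found directly, by the following procedure.

> **Algorithm Seed($\tau$)**
>
> Start with $C=\emptyset$ and repeat at most $k$ times:
> 1. For each $j$ let $\omega_j=(f_C-h_j-2\tau)^+$.
> 2. Let $J$ be the largest $j\le m$ with $E_S(\omega_j)\ge\tau$. If there is none, set $J=0$ and stop.
> 3. Add to $C$ a sample point drawn with probability proportional to $\omega_J$.

**Lemma 3.7.** *If $\tau\ge\max\{\lambda,6\sqrt{ks}\}$, then with probability at least $1/2$ Seed returns a set with $E_S(f_C)\le2R+4\tau$.*

*Proof.* Call a pick *bad* if it has $\xi>\tau$. Call it *wasted* if its cluster already contains a pick that is not bad.

Since $\omega_J\le1$ and $E_S(\omega_J)\ge\tau$, each pick is bad with probability at most $\bar\xi/\tau^2$. The probability of any bad pick is therefore at most $2ks/\tau^2\le1/18$.

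On a cluster containing a pick that is not bad, (1) gives $f_C\le2r+\tau$, and hence $\omega_J\le(2r-h_J-\lambda)^+$. By Lemma 3.6, given the past, the next pick is wasted with probability at most $3sm/(J\tau)$. Let $U$ be the sum of $J/m$ over the wasted picks. Then $\mathbb E\,U\le3ks/\tau\le\tau/12$. So with probability more than $1/2$, no pick is bad and $U\le\tau$. Assume that this happens.

Let $J^*$ be the value that Step 2 would give for the final set $C$, and let $N$ be the number of clusters with no pick. If $J^*>0$, then $k$ picks were made, and at least $N$ of them were wasted. Since $J$ never increases, in all cases $NJ^*/m\le U\le\tau$.

Clusters with a pick have $f_C\le2r+\tau$. In each of the other $N$ clusters, all but the first $J^*$ points have $h_{J^*+1}\le2r$ by (3), and so satisfy $f_C\le2r+2\tau+\omega_{J^*+1}$. The excluded points contribute at most $NJ^*/m\le\tau$ to the sample cost. Finally, $E_S(\omega_{J^*+1})<\tau$ by the choice of $J^*$. □

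**Theorem 3.2.** *For every $\alpha\ge1$, from a sample of size*

$$m=O\Big(\alpha^2\,\frac M\epsilon\min\Big\{\frac M\epsilon,\sqrt{\frac{kM}\epsilon}\Big\}\Big(k\ln\frac{\alpha M}\epsilon+\ln\frac1\delta\Big)\Big)$$

*we can compute, in time $T(m)+O(m^2\log^2m)$, a set $C$ of at most $k$ centers such that $E_X(f_C)\le2\alpha\,\mathrm{Opt}+\epsilon$ with probability at least $1-\delta$.*

*Proof.* If $k>1/\epsilon$, run $\mathcal A$ on $(S,d)$. Since $\mathrm{Opt}\le1$, the claim follows from (2) and Corollary 3.1, with $\kappa=2\alpha$, $\beta=\epsilon/2$, and accuracy $\epsilon/2$.

Otherwise put $\lambda=c\sqrt{\epsilon/(\alpha k)}$ for a small absolute constant $c$. Run $\mathcal A$ on $(S,d')$. Also run Seed $\lceil\log_2(2/\delta)\rceil$ times for each $\tau=\lambda,2\lambda,4\lambda,\dots$, ending with the first value that is at least 1. Output the solution $C$ with least $E_S(f'_C)$.

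With probability at least $1-\delta/2$, both of the following hold:

$$E_S(f'_C)\le2\alpha R+6\alpha k\lambda^2-s,\qquad E_S(f'_C)\le2R+O(\lambda+\sqrt{ks}).$$

The first comes from the guarantee of $\mathcal A$. The second comes from Lemma 3.7 and $d'\le d+\lambda$, and is trivial if $6\sqrt{ks}>1$. Combining them with weights $1-\lambda$ and $\lambda$ gives

$$E_S(f'_C)\le2\alpha R-2\lambda(\alpha-1)R-\tfrac67s+O\big(\alpha k\lambda^2+\lambda\sqrt{ks}\big).\tag{5}$$

We now bound the penalty in Lemma 3.5. Pointwise,

$$g_C^-\le2(\alpha-1)r+(2r-h)^++(h-f_C)^+.$$

Lemma 3.6 with $j=\ell$ gives $\lambda E_S((2r-h)^+)\le s/2+\lambda^2$. At every sample point outside $C$, the definition of $d'$ gives $f_C+\lambda(h-f_C)^+\le f'_C$. The points of $C$ add at most $\lambda k/m\le k\lambda^2$ to the average. Hence, using (5),

$$\begin{aligned}E_S(g_C+\lambda g_C^-)&\le E_S(f'_C)-2\alpha R+2\lambda(\alpha-1)R+\tfrac s2+2k\lambda^2\\&\le-\tfrac5{14}s+O\big(\alpha k\lambda^2+\lambda\sqrt{ks}\big)\\&\le O(\alpha k\lambda^2),\end{aligned}$$

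where the last step maximizes over $s\ge0$.

For small enough $c$ this is at most $\epsilon/8$. The stated sample size ensures $m\ge\max\{2k,1/\lambda\}$ and $16\alpha L/(\lambda m)\le\epsilon/2$. Lemma 3.5 now gives $E_X(g_C)\le\epsilon$, with total failure probability at most δ.

Sorting the distances takes time $O(m^2\log m)$. A run of Seed takes time $O(km\log m)$, using binary search for $J$. There are $O(\log m\log\frac1\delta)$ runs, and $k\log\frac1\delta=O(m)$ because $k\le1/\epsilon$. □

## 4 Lower Bounds

The bounds of this section hold for all randomized algorithms that query distances adaptively, whatever their running time. A point is *inspected* if it appears in a query or in the output. Parts (i) and (ii) are folklore (compare [CS07]) and are included for completeness. Part (iii) is the new bound.

**Theorem 4.1.** *Let $k\ge2$, $\epsilon\le2^{-11}M$, and $\delta\le1/8$. Suppose that on every dataset of diameter at most $M$, an algorithm inspects at most $m$ points and, with probability at least $1-\delta$, outputs at most $k$ centers of cost at most $\kappa\,\mathrm{Opt}+\epsilon$. Then:*

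*(i) $\kappa\ge2-2\epsilon/M$.*

*(ii) $m=\Omega\big(\frac M\epsilon(k+\ln\frac1\delta)\big)$.*

*(iii) If $\kappa\le2$, then $m=\Omega\big(\frac M\epsilon\min\{\frac M\epsilon,\sqrt{kM/\epsilon}\}(k+\ln\frac1\delta)\big)$.*

*Proof.* Each construction gives $n$ items independent random *types*, which determine all distances. We let $n\to\infty$, so the type frequencies converge to their probabilities, and we omit $o(1)$ terms.

In (i) and (iii), one uniformly random item is then replaced by a *hub*. The run of the algorithm is unaffected, and the hub is not inspected, except with probability $m/n$. Without the hub, each newly inspected item has a fresh independent type. The run can therefore be simulated from $m$ independent types.

(i) Put all items at distance 1 from each other and $1/2$ from the hub. Then $\mathrm{Opt}\le1/2$, while any $k$ centers that miss the hub cost 1.

(ii) Use $k$ locations at mutual distance 1. One has probability $1-4\epsilon$, and each of the $k-1$ rare locations has probability $4\epsilon/(k-1)$. Since $\mathrm{Opt}=0$, a successful run inspects at least $(k-1)/2$ rare items. The expected number inspected is at most $4\epsilon m$, so $m=\Omega(k/\epsilon)$. With probability at least $(1-4\epsilon)^m$ none is inspected, so $m=\Omega(\ln(1/\delta)/\epsilon)$.

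(iii) The idea is to force the algorithm to spend one center on a diffuse cloud, where it loses the full factor 2. Its other centers must then pick out the heavier groups among nearly equal pairs. Put

$$N=k-1,\quad p=\min\{\tfrac14,\sqrt{2N\epsilon}\},\quad\mu=\frac p{2N},\quad t=\frac{2\epsilon}p,\quad\gamma=16t.$$

Then $t=\max\{8\epsilon,\sqrt{2\epsilon/N}\}$, $t\ge2\mu$, and $\gamma\le1/2$.

Fix $\sigma\in\{\pm1\}^N$. The metric is a star centered at the hub. With probability $1-p$ an item belongs to the *cloud*, and sits at its own leaf at distance $1/2-t$ from the hub. Otherwise it belongs to one of $2N$ *groups* $(i,\pm)$, which have probabilities $\mu(1\pm\sigma_i\gamma)$. All items of a group share a leaf at distance $1/2$ from the hub. Each pair thus has a heavy group and a light group. Choosing the hub and the heavy groups shows that

$$2\,\mathrm{Opt}\le V:=(1-p)(1-2t)+N\mu(1-\gamma).$$

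Suppose the output has no cloud item. Then cloud items pay $1-t$, and the items of at least $N-1$ groups pay 1. The cost is at least

$$V+(1-p)t-\mu\ge V+t/4\ge V+2\epsilon.$$

A successful output therefore contains a cloud item and meets at most $N$ groups. If it misses $j$ heavy groups, it meets at most $j$ light ones. The missed groups then have mass at least $N\mu(1-\gamma)+2j\mu\gamma$. Their items pay $1-t$, and cloud items pay $1-2t$. The cost is at least

$$V+2j\mu\gamma-tp=V+2\epsilon(16j/N-1).$$

Success thus implies $j<N/8$. Estimate $\sigma_i$ as $+1$ exactly when the output meets group $(i,+)$. With probability at least $1-\delta$, this estimate has at most $2j<N/4$ wrong coordinates.

It remains to show that such an estimate needs many samples. We use the following inequalities of Pinsker and of Bretagnolle and Huber [Tsy09, Chapter 2]. For two distributions at Kullback–Leibler divergence $D$, the two error probabilities of any test sum to at least $\max\{1-\sqrt{D/2},\frac12e^{-D}\}$.

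Let $\Lambda=4p\gamma^2=2048\,\epsilon t$. Each flipped coordinate of σ contributes $2\mu\gamma\ln\frac{1+\gamma}{1-\gamma}\le\Lambda/N$ to the divergence between type distributions. For uniform σ, the expected number of wrong coordinates is therefore at least $\frac N2\big(1-\sqrt{m\Lambda/(2N)}\big)$. It is also at most $N/4+\delta N\le3N/8$. Hence $m\ge N/(8\Lambda)$.

The estimate also distinguishes σ from $-\sigma$, with both error probabilities at most δ. Hence $2\delta\ge\frac12e^{-m\Lambda}$, that is, $m\ge\ln(1/(4\delta))/\Lambda$. Together these bounds give $m=\Omega\big((k+\ln\frac1\delta)/(\epsilon t)\big)$, which is (iii). □
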